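# Characterization of Generalized Alpha-Beta Divergences that Contract under Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum divergence estimation in continuous models often begins by smoothing the data and the model with the same kernel. An $f$-divergence can only decrease under this operation. We determine which generalized alpha-beta (GAB) divergences share this property. Let $\alpha,\beta>0$ with $\alpha+\beta\ne1$, let $\psi$ be a valid $C^1$ generating function, and fix a kernel on the real line with sufficiently light tails. Smoothing never increases the divergence, at any bandwidth, if and only if $\alpha,\beta\le1<\alpha+\beta$ and $\log\psi'(e^t)$ is nondecreasing and convex. These conditions also give contraction under every doubly stochastic operator, although the resulting divergences are jointly convex only for affine $\psi$. For $\psi\in C^2$, we further show that smoothing increases the divergence by at most a constant factor if and only if $1<\alpha+\beta\le2$ and both $\psi'$ and the second derivative of $\psi(e^t)$ are increasing up to a constant factor. In particular, smoothing can inflate the logarithmic density power and bridge divergences by an arbitrarily large factor.

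**Keywords:** Alpha-beta divergence; Data processing inequality; Kernel smoothing; Hölder's inequality.

## 1 Introduction

Many divergences used in robust inference are built from three integrals of powers of two densities. Examples are the density power divergence (DPD) [Basu et al., 1998], its logarithmic version (LDPD) and the $(\phi,\gamma)$-divergences [Jones et al., 2001], the alpha-beta (AB) divergences [Cichocki et al., 2011], and the bridge divergences [Kuchibhotla et al., 2019]. Roy et al. [2025] placed all of them in the generalized alpha-beta (GAB) family, indexed by hyperparameters $\alpha,\beta$ and a generating function $\psi$. Extending Ray et al. [2023], they showed that, apart from exceptional hyperparameters, the form is a divergence exactly when $\psi(e^t)$ is strictly increasing and convex.

To estimate with a GAB divergence in a continuous model when $\beta\neq1$, Roy et al. [2026] follow Basu and Lindsay [1994] and convolve both the data and the model with a kernel. It is natural to expect that blurring two densities in the same way brings them closer. For $f$-divergences this is the data processing inequality [Csiszár, 1967]. For the rest of the GAB family, we ask:

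*Which $(\alpha,\beta,\psi)$ guarantee that smoothing cannot increase the divergence? When the guarantee fails, can the increase be unbounded?*

We answer both questions for densities on the real line and $\alpha,\beta>0$, with $\psi\in C^1$ for the first and $\psi\in C^2$ for the second. When $\alpha+\beta\neq1$, contraction requires $(\alpha,\beta)$ to lie in the triangle whose vertices are the two Kullback–Leibler divergences and the squared $L^2$ distance. Within this triangle, *the divergence generated by $\psi$ contracts exactly when the GAB form generated by $\log\psi'$ is nonnegative.*

The closest earlier results are of three kinds.

- **Joint convexity.** A jointly convex, translation invariant divergence contracts under convolution. This covers the DPD with $\alpha\le1$ [Bauschke and Borwein, 2001]. We show that it covers none of the contractive divergences in the triangle with nonaffine $\psi$.
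- **Excess inequalities.** Our main tool is a Hölder inequality for the amounts that smoothing removes from the three integrals. When $\beta=1$ and the smoothing is an expectation, it is the excess Hölder inequality of Pinelis [2019].
- **Entrywise matrix functions.** For $\alpha=\beta=1$, the three integrals form a $2\times2$ Gram matrix. Our condition on $\psi'$ is then Vasudeva's [1979] criterion for preserving positivity of such matrices. Hiai [2009] related entrywise monotonicity of a function to this property of its derivative.

Data processing has recently been classified for a different family, the trace divergences of Vuong et al. [2026]. We know of no such classification for the GAB family.

Section 2 fixes the notation. Section 3 states the results and applies them to existing and new divergences. All proofs are given in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Unless stated otherwise, $\alpha,\beta>0$. Put $s=\alpha+\beta$ and $\lambda=\alpha/s$. For sub-densities $f,g$ with $0<\int f^s,\int g^s<\infty$, let
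$$v(f,g)=(A,B,C)=\Big(\int f^s,\ \int g^s,\ \int f^\alpha g^\beta\Big).$$
By Hölder's inequality, this triple lies in the convex cone
$$\mathcal H=\{(A,B,C)\in[0,\infty)^3: C\le A^\lambda B^{1-\lambda}\}.$$
The GAB divergence is
$$d(f,g)=d_{GAB}^{(\alpha,\beta),\psi}(f,g)=\frac{D(v(f,g))}{\alpha\beta},\qquad D(A,B,C)=\lambda\psi(A)+(1-\lambda)\psi(B)-\psi(C).\tag{1}$$

We call $\psi\in C^1((0,\infty))$ *valid* if $\Psi(t)=\psi(e^t)$ is strictly increasing and convex. In that case $\psi'>0$ and $D\ge0$ on $\mathcal H$. Throughout, $\psi$ is valid and $\psi(0)=\psi(0+)\in[-\infty,\infty)$.

A nonnegative function $u$ is *almost increasing* if there is a constant $M\geq 1$ with $u(x)\le Mu(y)$ whenever $x\le y$.

### 2.2 Smoothing operators

A *kernel* is a probability density $K$ on $\mathbb R$ satisfying $K(x)\le c(1+|x|)^{-m}$ for some $c$ and some $m>\max\{1,1/s\}$. The Gaussian, Epanechnikov and uniform kernels qualify. Write $K_h(x)=K(x/h)/h$.

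More generally, let $\mu,\nu$ be $\sigma$-finite measures. An operator $Tf(y)=\int f(x)\,k(y,dx)$ is *doubly stochastic* if $k$ is a Markov kernel with $\int k(y,\cdot)\,\nu(dy)=\mu$. Convolution with a probability measure on $\mathbb R^p$, histogram binning and multiplication by a doubly stochastic matrix are examples.

We consider two *amplification factors*, with values in $[0,\infty]$.

- $M_K$ is the least $M$ such that $d(K_h*f,K_h*g)\le M\,d(f,g)$ for all $h>0$ and all probability densities $f,g$ on $\mathbb R$.
- $M_*$ is the least $M$ such that $d(Tf,Tg)\le M\,d(f,g)$ for all doubly stochastic $T$, on any spaces, and all sub-densities $f,g$.

In both definitions the inequality is required whenever its two sides are defined. Clearly $M_K\le M_*$.

If $s=1$, the divergence between probability densities is an increasing function of a power divergence. It therefore contracts under every Markov kernel, and we exclude this classical case.

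## 3 Theoretical analysis of GAB divergences under smoothing

### 3.1 Characterization of contractive divergences

Define the triangle
$$\mathcal T=\{(\alpha,\beta):\ \alpha\le1,\ \beta\le1,\ \alpha+\beta>1\}.$$

**Theorem 3.1.** *Let $\alpha,\beta>0$ with $\alpha+\beta\ne1$, let $\psi$ be valid, and let $K$ be any kernel. The following are equivalent.*

1. *$M_K\le1$.*
2. *$M_*\le1$.*
3. *$(\alpha,\beta)\in\mathcal T$, and $t\mapsto\log\psi'(e^t)$ is nondecreasing and convex on $\mathbb R$.*

We call such a divergence *contractive*. The condition on $\psi$ is equivalent to
$$\psi'(C)\le\psi'(A)^\lambda\,\psi'(B)^{1-\lambda}\qquad\text{for all }(A,B,C)\in\mathcal H\cap(0,\infty)^3.\tag{2}$$
Indeed, taking $A=B$ in (2) gives monotonicity. Taking $C=A^\lambda B^{1-\lambda}$ gives the convexity inequality with weight $\lambda$, which implies convexity for a continuous function. The converse is immediate. Inequality (2) says precisely that the form (1) is nonnegative when $\psi$ is replaced by $\log\psi'$.

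The triangle arises because there the *losses* caused by smoothing obey Hölder's inequality.

**Lemma 3.2.** *Let $(\alpha,\beta)\in\mathcal T$ and let $T$ be doubly stochastic. Write $v(f,g)=(A,B,C)$ and $v(Tf,Tg)=(\tilde A,\tilde B,\tilde C)$. Then $\tilde A\le A$, $\tilde B\le B$, and*
$$C-\tilde C\le(A-\tilde A)^\lambda(B-\tilde B)^{1-\lambda}.\tag{3}$$

Conversely, every element of $\mathcal H$ can be approximately realized as a loss, with any one kernel. This gives an exact formula for the amplification factor. Let $M_0$ be the least $M$ such that
$$D(v)\le M\,D(v+w)\qquad\text{for all }v\in\mathcal H\cap(0,\infty)^3,\ w\in\mathcal H.\tag{4}$$

**Proposition 3.3.** *If $(\alpha,\beta)\in\mathcal T$, then $M_K=M_*=M_0$ for every valid $\psi$ and every kernel $K$.*

Thus, in the triangle, Gaussian smoothing on the line is as unfavourable as any doubly stochastic operator. The next result shows that contraction is not explained by convexity.

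**Proposition 3.4.** *Under the conditions of Theorem 3.1(3), the divergence is jointly convex on probability densities on $\mathbb R$ if and only if $\psi$ is affine.*

**Remark 3.5.** Nonpositive hyperparameters add no contractive divergences. If $\alpha\beta\le0$, $\alpha+\beta>0$ and $\alpha+\beta\neq1$, then $M_K>1$ for every valid $\psi$ and every kernel. For $\alpha\beta=0$ we use the limiting form of Roy et al. [2025].

### 3.2 Characterization of bounded amplification

For many purposes, such as transferring a rate of convergence from densities to their smoothed versions, contraction up to a constant is enough. This holds on a larger set of hyperparameters and for more generating functions.

**Theorem 3.6.** *Let $\alpha,\beta>0$ with $\alpha+\beta\ne1$, let $\psi\in C^2((0,\infty))$ be valid, and let $K$ be any kernel. The following are equivalent.*

1. *$M_K<\infty$.*
2. *$M_*<\infty$.*
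3. *$1<\alpha+\beta\le2$, and both $\psi'$ and $\Psi''$ are almost increasing.*

*If (3) of this theorem holds and both functions are almost increasing with constant $M$, then $M_*\le c_{\alpha,\beta}\,M^3\log(2M)$.*

The two conditions on $\psi$ exclude different effects. The one on $\psi'$ prevents a spike shared by $f$ and $g$ from hiding their difference. For example, take $\psi=\log$ and $s>1$, and mix two distinct densities vanishing near the origin with the same narrow spike at the origin. As the spike narrows, it dominates $A$, $B$ and $C$, so $d(f,g)\to0$. After Gaussian smoothing at a fixed bandwidth, the divergence has a positive limit.

The condition on $\Psi''$ controls pairs that differ mainly in their $L^s$ norms. It does not follow from convexity of $\psi$. For instance, let $\psi'$ increase from $1$ to $2$, with $\psi''(k)=k$ and $\psi''(k+\tfrac12)=0$ for all positive integers $k$. Since $\Psi''(\log x)=x\psi'(x)+x^2\psi''(x)$, this function is not almost increasing.

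### 3.3 Construction of new divergences

Theorem 3.1 gives a recipe that produces every contractive generator.

1. Take a function $\chi$ on $(0,\infty)$ such that $\chi(e^t)$ is nondecreasing and convex. Any valid generator will do.
2. Set $\psi(x)=\int_1^x e^{\chi(u)}\,du$, up to an additive constant.
3. Choose $(\alpha,\beta)\in\mathcal T$.

A constant $\chi$ gives the AB divergence. The logarithmic generator $\chi=(\phi-1)\log x$ with $\phi>1$ gives the power generator $x^\phi/\phi$. The bridge generator $\chi=k\log(c_1+c_2x)$, with $k,c_1,c_2>0$, gives a multiple of $(c_1+c_2x)^{k+1}$. The choice $\chi=x$ gives $e^x$.

The Gaussian kernels form a convolution semigroup. Hence, for each of these divergences and Gaussian $K$, the smoothed lack of fit $\inf_\theta d(K_h*f_\theta,K_h*g)$ is nonincreasing in $h$.

### 3.4 Special cases

Table 1 applies the two theorems to specific families.

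*Table 1: Behaviour under smoothing for $\alpha,\beta>0$ and $s=\alpha+\beta\neq1$.*

| Family | $\psi(x)$ | Contractive | Bounded amplification |
|---|---|---|---|
| DPD ($\beta=1$) | $x$ | $\alpha\le1$ | $\alpha\le1$ |
| AB and S-divergence | $x$ | $(\alpha,\beta)\in\mathcal T$ | $1<s\le2$ |
| Extended $(\phi,\gamma)$, $\phi>0$ | $x^\phi/\phi$ | $(\alpha,\beta)\in\mathcal T$, $\phi\ge1$ | $1<s\le2$, $\phi\ge1$ |
| LDPD, logarithmic S-divergence | $\log x$ | never | never |
| Bridge, $c_1,c_2>0$ | $\log(c_1+c_2x)$ | never | never |
| Exponential | $e^x$ | $(\alpha,\beta)\in\mathcal T$ | $1<s\le2$ |
| A convex example | $2x-\log(1+x)$ | never | $1<s\le2$ |

More generally, if $\Psi'$ is bounded, then $\psi'(x)\to0$ as $x\to\infty$ and the amplification is unbounded. This applies to every valid generator for which $\Psi'$ is a distribution function, as in the recipe of Roy et al. [2025].

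## 4 Concluding remarks

Roy et al. [2026] single out the power generators in their study of the trade-off between efficiency and breakdown. Table 1 adds a constraint on the choice of the power. In the triangle $\mathcal T$, the amplification factor equals $1$ for $\phi\ge1$ and is infinite for $\phi<1$.

Our sufficient conditions hold on every measure space. The necessity proofs use densities on the line and arbitrarily small bandwidths. We make no necessity claim for a fixed finite alphabet or a fixed parametric model, and the constant in Theorem 3.6 is not claimed to be sharp.

## Appendix A: Proofs

Put
$$\tau(x,y)=(x^s,y^s,x^\alpha y^\beta),\qquad \rho(x,y)=\lambda x^s+(1-\lambda)y^s-x^\alpha y^\beta .$$
The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on $\alpha,\beta$. We have
$$\rho(x,y)\asymp(x^{s/2}-y^{s/2})^2\qquad\text{on }[0,\infty)^2.\tag{5}$$
This holds because both sides are continuous and homogeneous of degree $s$, are positive off the diagonal, and vanish to exactly second order on it.

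### A.1 Proof of Lemma 3.2

**Lemma A.1.** *For $\alpha,\beta>0$, the function $\rho$ is convex if and only if $\alpha\le1$, $\beta\le1$ and $s\ge1$.*

*Proof.* Let $x,y>0$ and $u=x/y$. Then
$$\begin{pmatrix}x^2\rho_{xx}&xy\rho_{xy}\\ xy\rho_{xy}&y^2\rho_{yy}\end{pmatrix}
=x^\alpha y^\beta\begin{pmatrix}\alpha\{(s-1)u^\beta+1-\alpha\}&-\alpha\beta\\-\alpha\beta&\beta\{(s-1)u^{-\alpha}+1-\beta\}\end{pmatrix}.\tag{6}$$
If the diagonal entries are nonnegative for all $u$, letting $u\to0$ and $u\to\infty$ gives the three inequalities.

Conversely, assume those inequalities. Since $(s-1)+(1-\alpha)=\beta$ and $(s-1)+(1-\beta)=\alpha$, the weighted AM–GM inequality gives
$$(s-1)u^\beta+1-\alpha\ge\beta u^{s-1},\qquad (s-1)u^{-\alpha}+1-\beta\ge\alpha u^{1-s}.$$
So the diagonal entries and the determinant in (6) are nonnegative. Convexity extends to the boundary by continuity. ∎

Now let $(\alpha,\beta)\in\mathcal T$. For a nonnegative continuous convex function $F$ on $[0,\infty)^2$, Jensen's inequality gives $F(Tf,Tg)\le T[F(f,g)]$. Hence $\int F(Tf,Tg)\,d\nu\le\int F(f,g)\,d\mu$.

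The choices $F=x^s$ and $F=y^s$ give $\tilde A\le A$ and $\tilde B\le B$. For $p,q>0$, the choice $F=\rho(p^{1/s}x,q^{1/s}y)$ gives
$$p^\lambda q^{1-\lambda}(C-\tilde C)\le\lambda p(A-\tilde A)+(1-\lambda)q(B-\tilde B).$$
Take $p=(A-\tilde A+\epsilon)^{-1}$ and $q=(B-\tilde B+\epsilon)^{-1}$, so that the right side is at most $1$. Letting $\epsilon\downarrow0$ proves (3). ∎

### A.2 Test densities

The following lemma uses the rapid oscillation argument familiar from the calculus of variations. A *block* $(\ell,X,Y)$ consists of a length $\ell>0$ and a random vector $(X,Y)$ taking finitely many values in $[0,\infty)^2$.

**Lemma A.2.** *Suppose $M_K\le M<\infty$. Let finitely many blocks satisfy $\sum_j\ell_jEX_j=\sum_j\ell_jEY_j=1$. If both triples below have positive coordinates, then*
$$D\Big(\sum_j\ell_j\,\tau(EX_j,EY_j)\Big)\le M\,D\Big(\sum_j\ell_j\,E\tau(X_j,Y_j)\Big).\tag{7}$$

*Proof.* Choose disjoint intervals $I_j\subset[-R,R]$ of lengths $\ell_j$, with $R\ge1$. Divide each $I_j$ into $n$ equal cells. Within each cell, let $(f_n,g_n)$ take each value of $(X_j,Y_j)$ on a subinterval whose relative length is the probability of that value. Set $f_n=g_n=0$ elsewhere. These are probability densities, and $v(f_n,g_n)$ is the triple on the right of (7) for every $n$.

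Let $(\bar f,\bar g)$ equal $(EX_j,EY_j)$ on $I_j$ and zero elsewhere. The $f_n$ are uniformly bounded, and $\int f_n\varphi\to\int\bar f\varphi$ for continuous $\varphi$, hence for all $\varphi\in L^1$. Therefore $K_h*f_n\to K_h*\bar f$ pointwise as $n\to\infty$. Also $K_h*\bar f\to\bar f$ almost everywhere as $h\to0$. The same statements hold for $g_n$ and $\bar g$.

For $h\le1$, $|x|>2R$ and $|y|\le R$, we have $K_h(x-y)\le c\,2^m|x|^{-m}$. So all the smoothed functions are bounded by one multiple of $(1+|x|)^{-m}$, whose $s$-th power is integrable. By dominated convergence,
$$\lim_{h\to0}\lim_{n\to\infty}v(K_h*f_n,K_h*g_n)=v(\bar f,\bar g).$$
This is the triple on the left of (7), and continuity of $D$ finishes the proof. ∎

**Lemma A.3.** *Suppose $M_K\le M<\infty$.*

1. *$\rho(EX,EY)\le M\,E\rho(X,Y)$ for every finitely valued nonnegative $(X,Y)$.*
2. *If $s>1$, then (4) holds.*

*Proof.* (1) Apply Lemma A.2 to the two blocks $(\epsilon,X,Y)$ and $(1,\,1-\epsilon EX,\,1-\epsilon EY)$. Both triples equal $(1,1,1)+O(\epsilon)$. For such triples,
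$$D(A,B,C)=\psi'(1)\{\lambda A+(1-\lambda)B-C\}+o(\epsilon).$$
By (5), $\rho(1-\epsilon EX,1-\epsilon EY)=O(\epsilon^2)$. Thus (7) becomes
$$\epsilon\psi'(1)\rho(EX,EY)\le M\epsilon\psi'(1)E\rho(X,Y)+o(\epsilon).$$
Divide by $\epsilon\psi'(1)$ and let $\epsilon\downarrow0$.

(2) Every point of $\mathcal H$ is a sum of three values of $\tau$. Indeed, if $C=\theta A^\lambda B^{1-\lambda}$ with $\theta\in[0,1]$, then
$$(A,B,C)=\theta\,(A,B,A^\lambda B^{1-\lambda})+(1-\theta)(A,0,0)+(1-\theta)(0,B,0).$$
Write $v=\sum_{j=1}^3\tau(x_j,y_j)$ and $w=\sum_{j=1}^3\tau(x_j',y_j')$. Use the following blocks.

- Three blocks of length $\epsilon$, with constant values $\epsilon^{-1/s}(x_j,y_j)$.
- Three blocks of length $1$, with value $\epsilon^{-1/s}(x_j',y_j')$ with probability $\epsilon$, and $(0,0)$ otherwise.
- One block of length $1/\epsilon$, with constant value $\epsilon(m_1,m_2)$, where $m_1,m_2$ make both total masses equal to one.

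The first six blocks have mass $O(\epsilon^{1-1/s})$, so $m_1,m_2\in[0,1]$ for small $\epsilon$. The left triple in (7) is $v+O(\epsilon^{s-1})$ and the right triple is $v+w+O(\epsilon^{s-1})$. Let $\epsilon\downarrow0$. ∎

We record a consequence of (4). For $0<x\le y$, take $v=(x,x,x-\epsilon)$ and $w=(y-x)(1,1,1)$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives
$$\psi'(x)\le M\psi'(y).\tag{8}$$

### A.3 Proofs of Proposition 3.3 and Theorem 3.1

*Proposition 3.3.* Lemma A.3(2) gives $M_0\le M_K\le M_*$. It remains to show $M_*\le M_0$ when $M_0<\infty$.

By (8), $\psi'$ is bounded near zero. So $\psi(0)$ is finite and (4) extends by continuity to all $v\in\mathcal H$. In the notation of Lemma 3.2, put
$$\tilde v=(\tilde A,\tilde B,\tilde C),\qquad w=\big(A-\tilde A,\ B-\tilde B,\ (C-\tilde C)_+\big).$$
That lemma gives $w\in\mathcal H$. Since $D$ is decreasing in its third argument,
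$$D(\tilde v)\le M_0\,D(A,B,\max\{C,\tilde C\})\le M_0\,D(A,B,C).\qquad∎$$

*Theorem 3.1.* Statement 2 implies statement 1 because $M_K\le M_*$.

Assume statement 1. By Lemma A.3(1), $\rho$ is convex. Since $s\neq1$, Lemma A.1 gives $(\alpha,\beta)\in\mathcal T$. By Lemma A.3(2), (4) holds with $M=1$. Hence, at each $v=(A,B,C)\in\mathcal H\cap(0,\infty)^3$, the derivative of $D$ in any direction $w\in\mathcal H$ is nonnegative:
$$\lambda\psi'(A)w_1+(1-\lambda)\psi'(B)w_2-\psi'(C)w_3\ge0.\tag{9}$$
Choosing $w_1=1/\psi'(A)$, $w_2=1/\psi'(B)$ and $w_3=w_1^\lambda w_2^{1-\lambda}$ gives (2). This proves statement 3.

Assume statement 3, so that (2) holds. For $w\in\mathcal H$, the AM–GM inequality gives
$$\lambda\psi'(A)w_1+(1-\lambda)\psi'(B)w_2\ge\psi'(A)^\lambda\psi'(B)^{1-\lambda}w_1^\lambda w_2^{1-\lambda}\ge\psi'(C)w_3.$$
So (9) holds throughout $\mathcal H\cap(0,\infty)^3$. The segment from $v$ to $v+w$ stays in this set, and integrating along it gives $M_0\le1$. Proposition 3.3 now gives statement 2. ∎

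### A.4 Proof of Theorem 3.6

Statement 2 clearly implies statement 1.

**Necessity.** Suppose $M_K\le M<\infty$. We apply Lemma A.3(1) twice.

First let $(X,Y)=(1,0)$ with probability $p$, and $(0,0)$ otherwise. Then $p^s\le Mp$ for all $p\in(0,1)$. This forces $s\ge1$, and so $s>1$.

Next let $(X,Y)$ equal $(1,0)$ or $(R,R)$ with equal probabilities. Then $E\rho(X,Y)=\lambda/2$, while (5) gives $\rho(EX,EY)\asymp R^{s-2}$ for large $R$. This forces $s\le2$.

By Lemma A.3(2), (4) holds, and (8) shows that $\psi'$ is almost increasing. Finally, for $t\le t'$, take
$$v=e^t\big(e^{(1-\lambda)\epsilon},e^{-\lambda\epsilon},1\big),\qquad w=(e^{t'-t}-1)v.$$
Then $D(v)=\tfrac12\lambda(1-\lambda)\Psi''(t)\epsilon^2+o(\epsilon^2)$, and $D(v+w)$ has the same expansion with $t'$ in place of $t$. So (4) gives $\Psi''(t)\le M\Psi''(t')$.

**Sufficiency.** Suppose $1<s\le2$ and that $\psi'$ and $\Psi''$ are almost increasing with constant $M$. We reduce the problem to a single generator, estimate its divergence from both sides, and show that the estimate almost decreases under smoothing.

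*Step 1: $W(t)=e^{-t}\Psi''(t)$ is almost increasing.* The hypothesis on $\psi'$ reads
$$\Psi'(t)\le Me^{t-t'}\Psi'(t')\qquad(t\le t').\tag{10}$$
In particular, $\Psi'(-\infty)=0$ and $\Psi(-\infty)$ is finite. Put $b=\log(2M)$. By (10), $\Psi'(t-b)\le\Psi'(t)/2$. Using the hypothesis on $\Psi''$, we get
$$\Psi'(t)\le2\int_{t-b}^t\Psi''\le2bM\Psi''(t),\qquad \Psi''(t)\le M\int_t^{t+1}\Psi''\le M\Psi'(t+1).$$
For $t'\ge t+1$, these bounds and (10) give
$$\Psi''(t)\le M^2e^{t+1-t'}\Psi'(t')\le2ebM^3e^{t-t'}\Psi''(t').$$
For $t\le t'\le t+1$, we have $W(t)\le eMW(t')$ directly. Thus $W$ is almost increasing with constant $M_1=2ebM^3$.

*Step 2: reduction to one generator.* For $x\in[-\infty,\infty)$ we have $\Psi(x)=\Psi(-\infty)+\int(x-t)_+\Psi''(t)\,dt$. Therefore
$$D(v)=\int k_v(t)\,e^tW(t)\,dt,$$
where
$$k_v(t)=\lambda(\log A-t)_++(1-\lambda)(\log B-t)_+-(\log C-t)_+ .$$
The function $k_v$ is nonnegative, because $v\in\mathcal H$ and $x\mapsto(x-t)_+$ is nondecreasing and convex.

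The function $\bar W(t)=\sup_{t'\le t}W(t')$ is nondecreasing and satisfies $W\le\bar W\le M_1W$. It is a nonnegative mixture of indicators of half-lines $(r,\infty)$, with $r\in[-\infty,\infty)$. Put
$$D_r(v)=\int_r^\infty k_v(t)e^t\,dt,\qquad v=v(f,g),\qquad\tilde v=v(Tf,Tg).$$
It suffices to prove $D_r(\tilde v)\lesssim D_r(v)$ uniformly in $r$, since this gives $D(\tilde v)\lesssim M_1D(v)$.

The case $r=-\infty$ follows from finite $r$ by monotone convergence. For finite $r$, we have $D_r(v)=e^rD_0(e^{-r}v)$. So it is enough to treat $r=0$ for arbitrary nonzero nonnegative $f,g\in L^s$. The proof of Lemma 3.2 applies to such functions without change.

*Step 3: a two-sided estimate.* Define
$$L=\max\{A,B\},\qquad \eta=\min\{1,(\log L)_+\},\qquad \delta=|\log(A/B)|,\qquad H=\int(f^{s/2}-g^{s/2})^2 .$$
We claim that
$$D_0(v)\asymp N:=\min\{L\eta^2,\ L\delta^2+\eta H\}.\tag{11}$$
Both sides vanish if $L\le1$, so let $L>1$. We may assume $A=L$, interchanging $\lambda$ and $1-\lambda$ otherwise. Put $G=A^\lambda B^{1-\lambda}$ and $\sigma=\log(G/C)\in[0,\infty]$. In the variable $y=\log L-t$, the function $k_v$ vanishes for $y\le0$, and for $y>0$ it equals
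$$k(y)=\lambda y+(1-\lambda)(y-\delta)_+-\big(y-(1-\lambda)\delta-\sigma\big)_+ .$$

We always have $k(y)\le y$, and for $y\ge\delta$ we have $k(y)=\min\{y-(1-\lambda)\delta,\ \sigma\}$. In the other direction, $k(y)\ge\lambda y$ if $y\le(1-\lambda)\delta+\sigma$, and $k(y)\ge\sigma$ otherwise. Hence
$$\lambda\max\big\{\min(y,\sigma),\ y\mathbf 1_{\{y\le(1-\lambda)\delta\}}\big\}\le k(y)\le\min(y,\sigma)+y\mathbf 1_{\{y<\delta\}}.$$
Since $D_0(v)=L\int_0^{\log L}k(y)e^{-y}\,dy$, integrating these bounds gives
$$D_0(v)\asymp L\big\{\eta\min(\eta,\sigma)+\min(\eta,\delta)^2\big\}\asymp L\min\{\eta^2,\ \delta^2+\eta\sigma\}.\tag{12}$$

Next, by (5),
$$H\asymp\lambda A+(1-\lambda)B-C=\{\lambda A+(1-\lambda)B-G\}+G(1-e^{-\sigma}).$$
Again by (5), the term in braces is comparable to $(\sqrt A-\sqrt B)^2\asymp L\min(1,\delta^2)$. Also $Le^{-\delta}\le G\le L$. It follows that
$$H\asymp L\min\{1,\ \delta^2+\sigma\}.\tag{13}$$
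If $\delta^2+\sigma\le1$, then $\delta^2+\eta\sigma\asymp\delta^2+\eta(\delta^2+\sigma)$, so (12) and (13) give (11). If $\delta^2+\sigma>1$, then both sides of (11) are comparable to $L\eta^2$. This proves the claim.

*Step 4: $\tilde N\lesssim N$.* Here a tilde marks a quantity computed from $(Tf,Tg)$. The pair $(s/2,s/2)$ belongs to $\mathcal T$. Lemma 3.2 for this pair gives $\tilde A\le A$, $\tilde B\le B$ and
$$H-\tilde H\ge(p-q)^2,\qquad\text{where } p=\sqrt{A-\tilde A},\quad q=\sqrt{B-\tilde B}.\tag{14}$$
In particular $\tilde L\le L$, $\tilde\eta\le\eta$ and $\tilde H\le H$. We may assume $\tilde L>1$, since otherwise $\tilde N=0$. The definition of $\tilde N$ gives the two bounds
$$\tilde N\le L\eta^2,\qquad \tilde N\le\tilde L\min(1,\tilde\delta^2)+\tilde\eta\tilde H.\tag{15}$$
There are three cases.

*(i) $L\ge e$.* Then $\eta=1$, and $N\ge\min(L,H)\ge H/2$ because $H\le2L$. By (13) and (15), $\tilde N\lesssim\tilde H\le H$.

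*(ii) $L<e$ and $H\ge\eta$.* Then $N\ge\eta^2$, while $\tilde N\le e\eta^2$.

*(iii) $L<e$ and $H<\eta$.* By symmetry of $N$, assume $\tilde A=\tilde L$. Then $p^2\le L-1\le e\eta$. By (14), $|p-q|\le\sqrt H$, so
$$|p^2-q^2|\le\sqrt H\,(2p+\sqrt H)\lesssim\sqrt{\eta H}.$$
Since $\tilde L>1$ and $|A-B|\le e\delta$, we obtain
$$\min(1,\tilde\delta)\lesssim|\tilde A-\tilde B|\le|A-B|+|p^2-q^2|\lesssim\delta+\sqrt{\eta H}.$$
The second bound in (15) now gives $\tilde N\lesssim\delta^2+\eta H$. Together with the first bound, this yields $\tilde N\lesssim N$.

Steps 2–4 show that $M_*\lesssim M_1$, which is the stated bound. ∎

### A.5 Proofs of Proposition 3.4 and Remark 3.5

*Proposition 3.4.* If $\psi$ is affine, then $d$ is a positive multiple of $\int\rho(f,g)$, which is jointly convex by Lemma A.1.

Conversely, suppose $d$ is jointly convex. Fix three disjoint intervals of length $\epsilon$ and a fourth of length $1/\epsilon$. To $x\in[0,\infty)^3$ associate the density equal to $\epsilon^{-1/s}x_j$ on the $j$-th interval, with the remaining mass spread uniformly on the fourth. On any bounded set of $x$, this map is well defined and affine for small $\epsilon$. Letting $\epsilon\downarrow0$ shows that
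$$F(x,y)=D\Big(\sum_{j=1}^3\tau(x_j,y_j)\Big)$$
is convex. Here $\psi(0)$ is finite because $\psi'$ is nondecreasing.

The pair $((1,0,z),(0,1,z))$ is the midpoint of $((2,0,0),(0,2,0))$ and $((0,0,2z),(0,0,2z))$, and $F$ vanishes at the last pair. Thus, for all $z>0$,
$$\psi'(z^s)\le\psi(1+z^s)-\psi(z^s)\le\tfrac12\{\psi(2^s)-\psi(0)\}.$$
So the convex function $\log\psi'(e^t)$ is bounded above on $\mathbb R$. It is therefore constant, and $\psi$ is affine. ∎

*Remark 3.5.* By the duality $d_{GAB}^{(\alpha,\beta),\psi}(f,g)=d_{GAB}^{(\beta,\alpha),\psi}(g,f)$, assume $\alpha>0\ge\beta$. For $\beta=0$, the divergence is
$$\alpha^{-2}\Big\{\psi'(A)\int f^\alpha\log(f^\alpha/g^\alpha)-\psi(A)+\psi(B)\Big\}.$$

Repeat the proofs of Lemmas A.2 and A.3(1) using blocks with strictly positive values. All the densities involved, including the smoothed ones, then have $f/g$ bounded away from $0$ and $\infty$ on a common support. Each integrand, taken to be zero off that support, is bounded in absolute value by a multiple of $f^s$. So the same limiting arguments apply. They show that $M_K\le1$ forces convexity on $(0,\infty)^2$ of the integrand $\kappa$ of the divergence with $\psi(x)=x$.

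If $\beta<0$, then $\kappa=\rho/(\alpha\beta)$. Let $u\to0$ in (6). The first diagonal entry forces $s\le1$ and the second forces $s\ge1$.

If $\beta=0$, then $\kappa=\alpha^{-2}\{x^\alpha\log(x^\alpha/y^\alpha)-x^\alpha+y^\alpha\}$ and
$$x^2\kappa_{xx}=x^\alpha\{1+(\alpha-1)\log(x/y)\}.$$
This is nonnegative everywhere only if $\alpha=1$.

In both cases $s=1$, contrary to assumption. ∎
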